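# On phase retrieval from one and from two images in a one-dimensional microscope

Claude

*Autonomous unpublished manuscript*

Short proofs are given for Hoenders' one-dimensional theory of phase retrieval, and one of its assertions is corrected. His Volterra relation between wavefunctions that differ by finitely many flipped zeros follows from an integration by parts. Two differently defocused images determine the wavefunction in the aperture, up to a constant phase, among absolutely continuous functions whose modulus is strictly larger at a prescribed end of the aperture. The same holds, without this rim condition, among functions analytic on the closed aperture. His assertion that one image suffices for band-limited wavefunctions obeying the rim condition is false as stated. We give a counterexample, and show that in this class uniqueness holds exactly when two Cauchy integrals of the object have no common nonreal zero.

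## INTRODUCTION

A detector records the modulus of a wave but not its phase. If the wave has passed through a finite aperture, it extends to an entire function, and replacing a zero of this function by its complex conjugate does not alter the record. This ambiguity was analyzed by Akutowicz,[1] Walther,[2] and Hofstetter.[3] For a survey see Klibanov, Sacks, and Tikhonravov.[4]

Hoenders[5] asked whether the ambiguity disappears in a microscope, where an object $\psi\in L^1[-1,1]$, the wavefunction $g$ in the Fraunhofer plane, and the image wavefunction $h$ are related by

$$g(y)=\int_{-1}^{1}e^{ixy}\psi(x)\,dx, \tag{Ia}$$

$$h(z)=\hat g(z):=\int_{-1}^{1}e^{izy}g(y)\,dy. \tag{Ib}$$

We call $g$ *band-limited* if it has the form (Ia). Hoenders also uses the *rim condition*

$$|g(-1)|<|g(1)|. \tag{II}$$

The opposite inequality is reduced to this one by $y\to-y$. We write (H33) for his Eq. (33), and so on, and an asterisk denotes complex conjugation. He makes three assertions.

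**(A)** Flipping finitely many zeros of $h$ changes $g$ by an explicit Volterra operator. This is his Theorem 1.

**(B)** Among band-limited functions obeying (II), $|h|$ determines $g$ up to a constant phase.

**(C)** Without band limitation, two differently defocused images single out $g$ from the candidates obtained by flipping finitely many zeros.

We prove (A) and (C) in full, under weaker smoothness assumptions than his. *Assertion (B) cannot be proved as stated, because it is false.* Put

$$u(y)=(y^2-1)(y+2)\Big(\frac{\sin(y/5)}{y}\Big)^5,\qquad g=u'+u,\qquad \tilde g=u'-u. \tag{III}$$

The last factor of $u$ is the transform of a fivefold convolution of box functions, which is $C^3$ and supported in $[-1,1]$. Hence $u$, $g$, and $\tilde g$ are band-limited. Since $u(\pm1)=0$, we have, with $\sigma=\sin^5(1/5)$,

$$g(-1)=\tilde g(-1)=-2\sigma,\qquad g(1)=\tilde g(1)=6\sigma.$$

So both functions obey (II), and they are not proportional. Yet integration by parts gives the image wavefunctions $(1-iz)\hat u(z)$ and $(-1-iz)\hat u(z)$, which have the same modulus on the real axis.

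Theorem 2 replaces (B) by a necessary and sufficient condition. Its corollary shows that (B) survives, with countably many exceptional amplitudes, under a strong oblique illumination of the kind Hoenders proposed.

The closest earlier ideas are the following. The integral formula for a single flipped zero is classical,[2,3,6] and end-point asymptotics are a standard means of locating zeros.[4,6] Example (III) is an instance of the known device of applying a differential operator and its adjoint to the same function; see Novikov and Xu.[7] The plan of comparing two Volterra relations in (C) is Hoenders' own. Two defocused images were also studied by Misell[8] and by Drenth, Huiser, and Ferwerda,[9] and Jaming[10] proved uniqueness for compactly supported functions from a discrete family of fractional Fourier intensities. I know of no earlier correction of (B).

## THE QUOTIENT OF TWO IMAGE WAVEFUNCTIONS

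The following lemma takes the place of Hoenders' dispersion relation. Throughout, $\tilde h$ is the transform (Ib) of $\tilde g$.

*Lemma:* Let $g$ and $\tilde g$ be absolutely continuous on $[-1,1]$ and obey (II). If $|\tilde h|=|h|$ on the real axis, then $R=\tilde h/h$ is rational.

*Proof:* Integration by parts gives

$$ize^{-iz}h(z)=g(1)-g(-1)e^{-2iz}-\int_{-1}^1e^{iz(y-1)}g'(y)\,dy. \tag{1}$$

For $\operatorname{Im}z\le0$ both exponentials on the right have modulus at most $1$. The integral tends to zero as $|z|\to\infty$ in this closed half-plane, as one sees by approximating $g'$ in $L^1$ by a smooth function and integrating by parts again.

By (II), the modulus of (1) therefore lies between two positive constants for large $|z|$ in this half-plane. The same holds for $\tilde h$, and hence for $R$. Since $|R|=1$ on the real axis, we have $R(z)R(z^*)^*=1$, which carries the bounds to the upper half-plane. A meromorphic function that is bounded outside a disk is rational. ∎

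Such an $R$ has no real poles, and $|R(\infty)|=1$. It is a constant times a finite product of Blaschke factors, as in (H16).

*Remark:* Hoenders also phrases his hypothesis as finiteness of the number of zeros in a given open half-plane, with nonzero rim values [see (H4)]. This hypothesis, imposed on both functions instead of (II), gives the same conclusion. Indeed, $R$ then has finitely many zeros and poles, so by Hadamard's factorization it is a rational function times $e^{\beta z}$. The condition $|R|=1$ on the real axis gives $\operatorname{Re}\beta=0$. By (1), $R(-i\tau)\to\tilde g(1)/g(1)\ne0$ as $\tau\to+\infty$, which gives $\operatorname{Im}\beta=0$.

## THE VOLTERRA RELATION BETWEEN SOLUTIONS

*Theorem 1:* Let $g\in L^1[-1,1]$ and $h=\hat g$. Let

$$R(z)=c+\sum_{a}\sum_{j\ge1}\frac{r_{aj}}{(z-a)^{j}}$$

be a rational function such that $Rh$ is entire. Then $Rh$ is the transform (Ib) of

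$$\tilde g(y)=c\,g(y)+\int_{\pm1}^{y}K(y-t)g(t)\,dt,\qquad K(s)=\sum_{a,j}r_{aj}\frac{(-i)^js^{j-1}}{(j-1)!}\,e^{-ias}. \tag{2}$$

Either lower limit may be used, and it may be chosen separately for each term of $K$.

*Proof:* Fix a pole $a$, and for $f\in L^1[-1,1]$ put

$$J_\pm f(y)=-i\int_{\pm1}^ye^{-ia(y-t)}f(t)\,dt.$$

If $\hat f(a)=0$, then $J_+f$ and $J_-f$ are the same function $w$. It vanishes at both ends and satisfies $iw'-aw=f$, so integration by parts gives $\hat w(z)=\hat f(z)/(z-a)$.

If $r_{aj}\neq0$, then $h$ vanishes at $a$ to order at least $j$, and the step can be taken $j$ times. Thus $h/(z-a)^j$ is the transform of $J_+^jg=J_-^jg$. By the formula for repeated integration, $J_\pm^j$ has the kernel $(-i)^js^{j-1}e^{-ias}/(j-1)!$, with $s=y-t$. Summing over $a$ and $j$ gives (2). ∎

To obtain (A), take $R=\prod_n(z-a_n^*)/(z-a_n)$, where the $a_n$ are distinct nonreal zeros of $h$. Then $c=1$, and the residue at $a_m$ is

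$$(a_m-a_m^*)\prod_{n\ne m}\frac{a_m-a_n^*}{a_m-a_n}.$$

Choose the lower limit $-1$ when $\operatorname{Im}a_m<0$ and $+1$ when $\operatorname{Im}a_m>0$. Then (2) is exactly (H33).[11] Since $\tilde g-g$ is bounded, $\tilde g\in L^2$ whenever $g\in L^2$.

## CONSEQUENCES FOR THE MICROSCOPE

We begin with one image. Call $g$ *admissible* if it is band-limited and obeys (II). Inserting (Ia) into (Ib) gives

$$ih(z)=e^{iz}P_+(z)-e^{-iz}P_-(z),\qquad P_\pm(z)=\int_{-1}^1\frac{e^{\pm ix}\psi(x)}{z+x}\,dx. \tag{3}$$

The functions $P_\pm$ are holomorphic off $[-1,1]$, including at infinity.

*Theorem 2:* An admissible $g$ is determined by $|h|$ among admissible functions, up to a constant phase, if and only if $P_+$ and $P_-$ have no common nonreal zero in $\mathbb C$.

*Proof:* Suppose there is no such zero, and let $\tilde g$ be admissible with $|\tilde h|=|h|$ on the real axis. By the Lemma, $\tilde h=Rh$ with $R$ rational, so (3) gives

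$$e^{2iz}(\tilde P_+-RP_+)=\tilde P_--RP_-.$$

Both differences are holomorphic at infinity, where $e^{2iz}$ has an essential singularity. Hence both vanish, and $\tilde P_\pm=RP_\pm$ off $[-1,1]$. A pole of $R$ would be nonreal, and so would be a common zero of $P_+$ and $P_-$. Thus $R$ has no poles and is a constant of modulus one.

Conversely, let $P_\pm(a)=0$ with $a$ nonreal, and put

$$u(y)=\int_{-1}^1e^{ixy}\frac{\psi(x)}{x+a}\,dx.$$

Then $u(\pm1)=0$ and $g=au-iu'$. The function $\tilde g=a^*u-iu'$ is band-limited and has the same rim values as $g$, so it is admissible. The image wavefunctions are $(a-z)\hat u$ and $(a^*-z)\hat u$. They have equal moduli on the real axis and are not proportional. ∎

This locates the gap in Ref. 5. It is argued there that the integral terms of (2) grow as $y\to\pm\infty$ and so cannot be band-limited. They need not grow. In (III) the relevant term is a multiple of $e^{-y}\int_{-1}^ye^tg(t)\,dt=u(y)$.

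Hoenders proposed to enforce (II) by tilting the illumination so that the unscattered beam falls on the rim. This beam corresponds to the object $\psi^0(x)=e^{-ix}$.

*Corollary:* Fix $\psi\in L^1[-1,1]$. For all complex $\lambda$ of sufficiently large modulus, with at most countably many exceptions, the wavefunction of the object $\psi+\lambda\psi^0$ is admissible and is determined by one image among admissible functions, up to a constant phase.

*Proof:* Mark the quantities belonging to $\psi^0$ by a superscript $0$. Then $g^0(y)=2\sin(y-1)/(y-1)$ obeys (II), and so does $g+\lambda g^0$ for large $|\lambda|$.

The function $P^0_+(z)=\int_{-1}^1dx/(z+x)$ has no finite zeros off $[-1,1]$ and is asymptotic to $2/z$. So $M=P_+/P_+^0$ is holomorphic off $[-1,1]$, including at infinity. If $a$ is a common nonreal zero of $P_\pm+\lambda P^0_\pm$, then $\lambda=-M(a)$ and, by (3), $h(a)=M(a)h^0(a)$. Unless $h\equiv Mh^0$, this leaves countably many $a$, hence countably many $\lambda$.

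If $h\equiv Mh^0$, then $M$ extends holomorphically across $[-1,1]$, because $\operatorname{Re}h^0(x)=\int_{-1}^1 g^0(y)\cos(xy)\,dy>0$ there. Then $M$ is constant, and only $\lambda=-M$ can be exceptional. ∎

We turn to two images. Fix real defocusing parameters $\alpha_1\ne\alpha_2$ and put

$$h_k(z)=\int_{-1}^1e^{izy+i\alpha_ky^2}g(y)\,dy,\qquad k=1,2. \tag{4}$$

*Theorem 3:* Let $g,\tilde g\in L^1[-1,1]$ be nonzero, with $|\tilde h_k|=|h_k|$ on the real axis for $k=1,2$. Assume either

(a) that $g$ and $\tilde g$ are absolutely continuous and obey (II), or, more generally,

(b) that both quotients $\tilde h_k/h_k$ are rational.

Then $\tilde g=cg$ with $|c|=1$.

Case (b) contains all of Hoenders' candidates, so this is assertion (C).

*Proof:* The Lemma, applied to $e^{i\alpha_ky^2}g$ and $e^{i\alpha_ky^2}\tilde g$, shows that (a) implies (b). Theorem 1 then gives constants $c_k$ of modulus one and entire functions $K_k$ such that

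$$\tilde g(y)=c_kg(y)+\int_{\pm1}^ye^{-i\alpha_k(y^2-t^2)}K_k(y-t)g(t)\,dt.$$

We are done if $K_1$ or $K_2$ vanishes identically, so suppose neither does. Subtraction yields

$$(c_1-c_2)g(y)+\int_{\pm1}^yN(y,t)g(t)\,dt=0, \tag{5}$$

where $N$ is the entire function

$$N(y,t)=e^{-i\alpha_1s(2y-s)}K_1(s)-e^{-i\alpha_2s(2y-s)}K_2(s),\qquad s=y-t.$$

We claim that, almost everywhere and for both lower limits,

$$\mu(y)g(y)+\int_{\pm1}^yL(y,t)g(t)\,dt=0, \tag{6}$$

with $L$ bounded and $\mu$ a nonzero polynomial of degree at most one.

If $c_1\ne c_2$, this is (5). If $c_1=c_2$, write $K_k(s)=s^m(p_k+q_ks+\cdots)$, with $p_1,p_2$ not both zero. Then

$$N=(p_1-p_2)s^m+\big[q_1-q_2-2i(\alpha_1p_1-\alpha_2p_2)y\big]s^{m+1}+O(s^{m+2}).$$

If the first coefficient vanishes, then $p_1=p_2\neq0$, and the second has degree exactly one in $y$. In either case $N=\mu(y)s^n/n!+O(s^{n+1})$ for some $n$, with $\mu$ as claimed. Differentiating (5) $n+1$ times gives (6), with $L=\partial_y^{n+1}N$.

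Now $\mu$ has at most one zero in $[-1,1]$. On any interval $[-1,b]$ free of this zero, (6) gives $|g(y)|\le C\int_{-1}^y|g|$, so $g=0$ there by Gronwall's inequality. The lower limit $+1$ gives the same conclusion on the other side of the zero. Hence $g=0$ almost everywhere, a contradiction. ∎

Assertion (C) may also be read as keeping (Ia) and giving up all knowledge of the rim. The next theorem covers that reading. It is independent of the preceding results and is not needed for them. Its starting point, Eq. (7), is the autocorrelation approach of Ref. 9.

*Theorem 4:* Let $g$ and $\tilde g$ be analytic on the closed interval $[-1,1]$, for instance band-limited. If $|\tilde h_k|=|h_k|$ on the real axis for $k=1,2$, then $\tilde g=cg$ with $|c|=1$.

*Proof:* It suffices to show that $F(y,t)=g(y)g(t)^*-\tilde g(y)\tilde g(t)^*$ vanishes identically. Fourier inversion of $|h_k|^2-|\tilde h_k|^2=0$ shows that $e^{i\alpha_k(y^2-t^2)}F$ has integral zero along each segment $y-t=2-s$ of the square $[-1,1]^2$. That is, for $0<s<2$,

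$$\int_0^1F\big(1-s(1-r),\,-1+sr\big)\,e^{i\alpha_ks(2-s)(2r-1)}\,dr=0. \tag{7}$$

Suppose $F\not\equiv0$. Write $F=u_1(y)v_1(t)+u_2(y)v_2(t)$. By subtracting a multiple of $u_1$ from $u_2$ and adjusting $v_1$, we may assume that $u_1$ and $u_2$ vanish to different orders, possibly infinite, at $y=1$. The lowest homogeneous part of $F$ at $(1,-1)$ then consists of one or two monomials. So the factor $F$ in (7) equals $s^n[\Phi(r)+O(s)]$, where $\Phi\neq0$ is a combination of at most two of the weights $r^j(1-r)^{n-j}$.

Divide (7) by $s^n$, divide the difference of the two equations (7) by $s^{n+1}$, and let $s\to0$. This gives

$$\int_0^1\Phi(r)\,dr=\int_0^1r\,\Phi(r)\,dr=0.$$

But the weights are positive and have distinct centroids $(j+1)/(n+2)$, so these two conditions force $\Phi=0$. This is a contradiction. ∎

## DISCUSSION

The proofs above dispense with the asymptotic distribution of the zeros, the logarithmic contour integral and its dispersion relation, and the inversion of $Rh$ by residues. Assertion (A) needs an integration by parts and partial fractions. Assertion (C) needs in addition two Taylor coefficients and Gronwall's inequality. The corrected form of (B) needs the Lemma and the essential singularity of $e^{2iz}$.

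The simplification comes from two observations. The rim condition bounds the quotient $\tilde h/h$ near infinity, so no zero has to be located. And the Volterra relation can be started from either end of the aperture, so the one possible singular point of (6) is harmless. In particular, Theorem 3 never continues $g$ beyond the aperture, whereas the argument following (H36) lets $y\to\pm\infty$ and relies on the growth claim that fails in (III).

Nothing is claimed here for two images of functions that meet the hypotheses of neither Theorem 3 nor Theorem 4. As in Ref. 5, stability under noise and two-dimensional images are not treated.

---

[1] E. J. Akutowicz, Trans. Am. Math. Soc. **83**, 179 (1956); Proc. Am. Math. Soc. **8**, 234 (1957).

[2] A. Walther, Opt. Acta **10**, 41 (1963).

[3] E. M. Hofstetter, IEEE Trans. Inf. Theory **10**, 119 (1964).

[4] M. V. Klibanov, P. E. Sacks, and A. V. Tikhonravov, Inverse Probl. **11**, 1 (1995).

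[5] B. J. Hoenders, "On the solution of the phase retrieval problem," J. Math. Phys. (1975), doi:10.1063/1.522769.

[6] E. C. Titchmarsh, Proc. London Math. Soc. **25**, 283 (1926).

[7] R. G. Novikov and T. Xu, J. Fourier Anal. Appl. **32**, 26 (2026); see also arXiv:2604.25662.

[8] D. L. Misell, J. Phys. D **6**, L6 (1973).

[9] A. J. J. Drenth, A. M. J. Huiser, and H. A. Ferwerda, Opt. Acta **22**, 615 (1975). I cite this paper from memory as reducing the two-image problem to coupled Volterra equations for the autocorrelations. I claim no priority for Eq. (7) or for the statement of Theorem 4.

[10] Ph. Jaming, "Uniqueness results for the phase retrieval problem of fractional Fourier transforms of variable order," arXiv:1009.3418.

[11] The exponents in (H21) have the opposite sign to those in (H33), which is the correct form. Also, Eq. (1) shows that under (II) it is the lower half-plane, not the upper, that contains finitely many zeros. Neither point affects the results.
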